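\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Not Sharing Data in Provably Secure Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble federated learning trains many global models on random subsets of the clients, and certifies that their majority vote survives a bounded number of malicious clients. This number is small, and its known tightness concerns only the vote itself. We determine how much security \emph{any} federated learning method can provide for linear classifiers in $d$ dimensions. Suppose that every classifier that mislabels a testing example contradicts the data of at least $s$ clients. A server that collects all the data then tolerates any $m<s/2$ malicious clients. We show that the communication needed to tolerate $m\le s/4$ of them is $(1+d/s)^{\Theta(m)}$ bits, up to polynomial factors, and that an ensemble attains this bound. Thus polynomial communication loses a factor of nearly $d$ in security, and majority vote is optimal up to a logarithmic factor. We also show that the obstacle is present for local datasets of polynomial size. There are tasks with $Z$ bits of training data on which uploading the data gives 100\% certified accuracy against 49\% of the clients, while no method that communicates $Z^{0.99}$ bits can guarantee more than 51\% against a vanishing fraction of them. The lower bounds are unconditional, and the malicious clients only flip labels.
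\end{abstract}

\section{Introduction}

In federated learning (McMahan et al.\ 2017), clients keep their training data and exchange comparatively short messages with a server. Some of the clients may be malicious. Byzantine-robust aggregation rules (Blanchard et al.\ 2017; Yin et al.\ 2018) limit how far such clients can move the model parameters, but tailored attacks can still change the predictions (Fang et al.\ 2020).

Cao, Jia, and Gong (2021) gave a guarantee for the predictions themselves. Their \emph{ensemble federated learning} runs a base algorithm on random subsamples of $k$ of the $n$ clients and takes a majority vote. It certifies $O(n/k)$ malicious clients, which is at most about 6\% of the clients in their default MNIST experiment. They prove that the certificate is tight for this vote with a worst-case base algorithm, and they propose using the internal structure of the base algorithm to do better.

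This leaves open where the limit comes from. If it comes from voting, a better protocol might make federated learning as secure as centralized learning. If it comes from keeping the data on the clients, no protocol can.

In this work, we show that it comes from keeping the data on the clients, already for linear classifiers on separable data. We measure data sharing by the number of bits communicated and put no other restriction on the method. Our benchmark is the \emph{redundancy} $s$ of a testing example: the smallest number of clients whose data a linear classifier must contradict in order to mislabel it. A server that collects all the data is secure against $m$ malicious clients whenever $2m<s$.

\para{Theory} Our first main result is that security against $m$ malicious clients costs $(1+d/s)^{\Theta(m)}$ bits, up to polynomial factors, where $d$ is the dimension. When $m\ll s\ll d$, we also determine the base of the exponential, which is $(1+o(1))d/s$. For $s\ge d$, a method that communicates $W$ bits can therefore guarantee only $m=O((s/d)\log W)$.

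The hard instances behind this result have exponentially large local datasets, so it does not by itself say anything about datasets of moderate size. Our second main result does. We construct tasks of polynomial size on which security against any constant fraction of malicious clients requires almost as much communication as uploading all the training data. With less communication, certified accuracy is essentially no better than guessing. With the data uploaded, it is 100\% against almost half of the clients.

\para{Algorithm} With the maximum-margin classifier as the base algorithm, the majority vote of Cao, Jia, and Gong is secure against $\Omega(s/d)$ malicious clients. The remaining logarithmic factor, and the rest of the trade-off, are attained by a \emph{polled ensemble}, in which the clients vote on the global models.

Our contributions are the following:
\begin{itemize}
\item {\bf Tightness for all methods:} We characterize the trade-off between communication and security level for linear classifiers.
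\item {\bf Separation from centralized learning:} We show that, on polynomial-size data, certified accuracy against a constant fraction of the clients can require nearly all the data to be communicated.
\item {\bf Algorithm:} We show that ensembles over client subsamples attain the optimal trade-off.
\end{itemize}
The proofs are in the Supplemental Material.

\section{Background on Federated Learning}

\para{Data} There are $n$ clients $\mathbf C=\{1,\dots,n\}$ and a server without data. Client $i$ holds a finite dataset $\mathcal D_i$ of examples $(x,y)$, where $y\in\{\pm1\}$ and $x\in\mathbb Z^d$ has entries of absolute value below $2^B$. A model $w\in\mathbb R^d$ \emph{fits} $(x,y)$ if $y\ip wx>0$. It \emph{conflicts} with client $i$ if it fails to fit some example in $\mathcal D_i$. We call $\mathcal D_1,\dots,\mathcal D_n$ the \emph{clean data} and assume that some model fits all of it. The datasets need not be identically distributed.

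\para{Methods} A \emph{federated learning method} is any randomized protocol in which the server repeatedly chooses a client, sends it a message, and receives a reply. Messages between clients can be relayed by the server. At the end, the server outputs a classifier, which need not be linear. The \emph{cost} is the worst-case total number of bits sent, including the names of the chosen clients. The server stops when its budget is used up, so the cost bound holds on all inputs. Computation and shared randomness are free. This covers FedAvg, Byzantine-robust aggregation, detection of malicious clients, and ensembles of any of these.

\para{Attacks} An attacker who knows the clean data chooses at most $m$ clients, which may then send arbitrary messages. Our upper bounds hold even if the attacker sees all the randomness of the method. In our lower bounds, the attacker sees none of it, flips some labels before training, and then follows the protocol. Verifying the clients' computations cryptographically therefore does not avoid these bounds.

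\section{The Optimal Security Level}

\para{Defining security levels} Fix the clean data and the randomness of a method. The method has \emph{security level $m$} on a testing example $(x,y)$ if it predicts $y$ for $x$ under every attack with at most $m$ malicious clients. Its \emph{certified accuracy} CA@$m$ is the fraction of testing examples on which it has security level $m$. We do not ask the method to prove its security level. Our lower bounds thus apply to every way of computing certificates.

\para{Security when the data are shared} The \emph{redundancy} of a testing example is
\[
s(x,y)=\min_{w:\ y\ip wx\le0}\ \bigl|\{i\in\mathbf C: w\text{ conflicts with client }i\}\bigr|,
\]
computed on the clean data. Suppose that all clients upload their data and the server outputs a model with the fewest conflicts on the uploaded data. Some model conflicts only with malicious clients, so the output has at most $m$ conflicts on the uploaded data. It therefore has at most $2m$ conflicts on the clean data. Hence
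\begin{equation}\label{eq:pool}
\text{uploading the data gives security level $m$ whenever } 2m<s(x,y).
\end{equation}

\para{Deriving the security level of ensembles} For $R\subseteq\mathbf C$, let $w(R)$ be the vector of least Euclidean norm with $y\ip wx\ge1$ for all examples of the clients in $R$. This is the maximum-margin classifier, and we use it as the base algorithm. It can be computed at cost $\poly(n,d,B)$, whatever the sizes of the local datasets (Lemma~\ref{lem:base}).

The vector $w(R)$ is determined by at most $d$ clients. As a result, a model learnt on a random subsample conflicts with few of the other clients. Majority vote needs most subsamples to be free of malicious clients. Algorithm~\ref{alg:poll} needs only one good subsample, because the clients can recognize a good model.

\begin{algorithm}[t]
\caption{Polled ensemble}\label{alg:poll}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\mathbf C$, budget $Q\ge1$, failure probability $\alpha$.
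\FOR{$v=1,\dots,n$}
\STATE Draw $\lceil Q(n+1)(2n+\ln(1/\alpha))\rceil$ independent subsamples, each containing every client independently with probability $d/(d+v)$.
\STATE Run the base algorithm on each subsample.
\ENDFOR
\STATE Send all the global models to all clients. Each client objects to the models that conflict with it.
\STATE {\bfseries Output:} A global model with the fewest objections.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix the clean data and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $(x,y)$ have redundancy at least $s\ge40d$. Take the majority vote of $N=\lceil32(n+\ln(1/\alpha))\rceil$ global models, learnt on independent uniform subsamples of $k=\lceil4dn/s\rceil$ clients. With probability at least $1-\alpha$, it has security level $\lfloor s/(40d)\rfloor$ on $(x,y)$.
\item[(b)] Algorithm~\ref{alg:poll} has cost $Q\cdot\poly(n,d,B,\log(1/\alpha))$. With probability at least $1-\alpha$, it has security level $m$ on $(x,y)$ simultaneously for all $(x,y)$ and $m$ such that
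\[
s(x,y)\ge2m+2\qquad\text{and}\qquad\Bigl(1+\frac d{s(x,y)-2m-1}\Bigr)^m\le Q.
\]
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:poll} does not need to know $m$ or the redundancy, and it does not compute the security level that it attains. For majority vote, the server can compute a certificate by the procedure of Cao, Jia, and Gong (2021).

\para{Tightness for all methods} For given $n$, $d$, and $B$, let $W^*(s,m)$ be the least cost of a method with the following guarantee. For all clean data, every testing example of redundancy at least $s$, and every attack with at most $m$ malicious clients, the prediction is correct with probability at least $2/3$. The next theorem shows that Theorem~\ref{thm:upper}(b) is tight.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, if $d\ge C$, $B\ge C\log d$, $1\le m\le s$, and $n\ge\max\{d,Cs\}$, then
\[
W^*(s,m)\ge c\,(1+d/s)^{cm}.
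\]
If also $m=o(s)$ and $s=o(d)$, then $W^*(s,m)\ge c\,((1-o(1))\,d/s)^m$. Both bounds hold even if the method knows the testing input in advance and the malicious clients only flip labels.
\end{theorem}

For $m\le s/4$ we have $s-2m-1\ge s/4$. In the range of Theorem~\ref{thm:lower}, the two theorems then give
\begin{equation}\label{eq:tradeoff}
c\,(1+d/s)^{cm}\ \le\ W^*(s,m)\ \le\ (1+d/s)^{4m}\,\poly(n,d,B).
\end{equation}
When $m=o(s)$ and $s=o(d)$, they give $W^*(s,m)=((1\pm o(1))\,d/s)^m$ up to a factor $\poly(n,d,B)$.

For instance, let $s$ be a small constant times $n$, with $s\ge40d$ and with $n$ and $B$ polynomial in $d$. Uploading the data tolerates $\Theta(n)$ malicious clients. The best guarantee at polynomial cost is $\Theta((n/d)\log d)$, and majority vote already gives $\Omega(n/d)$. The internal structure of a base algorithm may help on particular datasets, but it can improve this guarantee by at most a logarithmic factor.

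\para{Idea of the lower bound} We fix a long public list of candidate models. Half of the clients hold data that confine the model to the convex hull of a set $A$ of candidates. The other half do the same for a set $A'$. The true model is the only candidate in both sets. The two hulls may also meet in other points, but we arrange that those far from the true model conflict with many clients. The malicious clients erase the few labels that point directly at the true candidate. The server must then solve a set disjointness problem on the list.

\section{Certified Accuracy with Polynomial-Size Data}

Theorem~\ref{thm:lower} has two limitations. Describing a convex hull takes exponentially many examples, far more than the lower bound itself. Also, the testing example need not resemble the training data. The next theorem removes both.

\begin{theorem}\label{thm:poly}
For every $\gamma\in(0,1/2)$ there are constants $c,K>0$ such that the following holds for all large $d$. There is a family of tasks, each consisting of clean data and a testing dataset. Each task has $n=d$ clients, $b\le d^K$ examples per client, and $B=O(\log d)$. The empirical distributions of its testing data and its pooled training data are within total variation distance $\gamma$. Let $Z=nb(d(B+1)+1)$ be the number of bits in the training data.
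\begin{enumerate}
\item[(a)] A method of cost $Z^\gamma$ has $\mathrm{CA}@0=1$ on every task.
\item[(b)] Uploading the data has $\mathrm{CA}@m=1$ on every task, for all $m\le(1/2-\gamma)n$.
\item[(c)] Every method of cost at most $Z^{1-\gamma}$ has expected $\mathrm{CA}@\lfloor n^{1-c}\rfloor\le1/2+\gamma$ on some task, even if the malicious clients only flip labels.
\end{enumerate}
\end{theorem}

On these tasks, federated learning saves almost all of the communication when no client is malicious. It saves almost none if it must withstand even a vanishing fraction of malicious clients. As usual for certified accuracy, the attack may depend on the testing example.

\para{Idea of the construction} The candidates are now the words of an error-correcting code of length $\ell=\Theta(\log d)$ and rate close to one. There are far more words than dimensions. A model describes, for each small set of positions, a distribution over the possible contents of those positions. If the model has few conflicts, these distributions have low entropy. Revealing a few positions then predicts almost all the others, so the distributions are explained by a short list of strings. A client can exclude an unwanted string from this list with a single example. It therefore needs roughly $2^\ell$ examples, which is close to the number of candidates.

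\section{Related Work}

One line of work certifies ensembles against poisoned examples (Jia, Cao, and Gong 2021; Levine and Feizi 2021) or malicious clients (Cao, Jia, and Gong 2021; Cao et al.\ 2022). Recent studies improve the grouping of the clients (Nakada et al.\ 2026), use white-box information about the base models (Mohgaonkar et al.\ 2026), or derive certificates from divergences (Rose and Oprea 2026). The tightness results in this line concern a given defense. Wang, Levine, and Feizi (2022) study statistical limits, which also bind a centralized learner. Steinke and Steinke (2026) bound the number of calls to a black-box algorithm in the related setting of differential privacy. Our lower bounds concern all methods on an explicit convex problem, where centralized learning is secure.

A second line studies redundancy. Gupta and Vaidya (2020) characterize exact Byzantine fault tolerance by a redundancy condition, using algorithms that collect the clients' entire cost functions. Our benchmark (\ref{eq:pool}) is their argument applied to one prediction. Balcan et al.\ (2022) give analogous guarantees for poisoned examples.

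A third line studies communication. Without malicious clients, halfspaces and linear programs need communication polynomial in the dimension and the bit length (Balcan et al.\ 2012; Vempala, Wang, and Woodruff 2020; Braverman et al.\ 2021). Our Lemma~\ref{lem:base} is a standard cutting-plane protocol of this kind. The closest lower bounds that we know are those of Kane et al.\ (2019) and Filmus, Mehalel, and Moran (2022), who reduce set disjointness to learning with noisy examples. They concern exact or nearly exact minimization of the number of misclassified \emph{examples}, and constant-factor approximation of that number is cheap (Chen, Balcan, and Chau 2016). Our results show that when corruption is counted in \emph{clients}, the problem stays hard with a polynomial gap, even for one prediction.

Several of our tools are known. Theorem~\ref{thm:upper} combines the sampling lemma (Clarkson 1995; G\"artner and Welzl 2001) with the sample-and-verify idea of RANSAC (Fischler and Bolles 1981). Berman and Karpinski (2002) obtain a similar logarithmic gain for unsatisfied linear equations. Nisan (2002) combines random set systems with disjointness to bound the communication of covering problems. Arora et al.\ (1997) charge for nonzero variables in hardness proofs for halfspaces. Lemma~\ref{lem:tags} uses random vectors as in compressed sensing (Cand\`es and Tao 2005). Lemma~\ref{lem:code} uses the local distributions of Sherali and Adams (1990), entropy decrease under conditioning (Raghavendra and Tan 2012), and decoding in the style of direct product tests (Impagliazzo, Kabanets, and Wigderson 2012). Our main contribution is Theorems~\ref{thm:lower} and~\ref{thm:poly}.

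\section{Conclusion}

For linear classifiers, we determined the security that federated learning can guarantee at each communication budget, up to constant factors in the exponent. Ensembles over client subsamples are optimal, and matching centralized learning can require communicating almost all the data. These are worst-case results on constructed, non-IID tasks, and we make no empirical claim. Open problems include the best exponent $c$ in Theorem~\ref{thm:poly}, the sharp constant in the exponent of (\ref{eq:tradeoff}) when $s\ge d$, and natural conditions on the data under which the gap disappears.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Alon, N.; Matias, Y.; and Szegedy, M. 1999. The space complexity of approximating the frequency moments. \emph{JCSS}.
\item Arora, S.; Babai, L.; Stern, J.; and Sweedyk, Z. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{JCSS}.
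\item Balcan, M.-F.; Blum, A.; Fine, S.; and Mansour, Y. 2012. Distributed learning, communication complexity and privacy. In \emph{COLT}.
\item Balcan, M.-F.; Blum, A.; Hanneke, S.; and Sharma, D. 2022. Robustly-reliable learners under poisoning attacks. In \emph{COLT}.
\item Berman, P.; and Karpinski, M. 2002. Approximating minimum unsatisfiability of linear equations. In \emph{SODA}.
\item Blanchard, P.; El Mhamdi, E. M.; Guerraoui, R.; and Stainer, J. 2017. Machine learning with adversaries: Byzantine tolerant gradient descent. In \emph{NeurIPS}.
\item Braverman, M.; Kol, G.; Moran, S.; and Saxena, R. R. 2021. Near optimal distributed learning of halfspaces for two parties. In \emph{COLT}. See also arXiv:1909.03547.
\item Cand\`es, E. J.; and Tao, T. 2005. Decoding by linear programming. \emph{IEEE Trans.\ Inf.\ Theory}.
\item Cao, X.; Jia, J.; and Gong, N. Z. 2021. Provably secure federated learning against malicious clients. In \emph{AAAI}.
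\item Cao, X.; Zhang, Z.; Jia, J.; and Gong, N. Z. 2022. FLCert: Provably secure federated learning against poisoning attacks. arXiv:2210.00584.
\item Chen, S.-T.; Balcan, M.-F.; and Chau, D. H. 2016. Communication efficient distributed agnostic boosting. In \emph{AISTATS}.
\item Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{JACM}.
\item Fang, M.; Cao, X.; Jia, J.; and Gong, N. Z. 2020. Local model poisoning attacks to Byzantine-robust federated learning. In \emph{USENIX Security}.
\item Filmus, Y.; Mehalel, I.; and Moran, S. 2022. A resilient distributed boosting algorithm. In \emph{ICML}.
\item Fischler, M. A.; and Bolles, R. C. 1981. Random sample consensus. \emph{CACM}.
\item G\"artner, B.; and Welzl, E. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete Comput.\ Geom.}
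\item Gupta, N.; and Vaidya, N. H. 2020. Resilience in collaborative optimization: Redundant and independent cost functions. arXiv:2003.09675.
\item Impagliazzo, R.; Kabanets, V.; and Wigderson, A. 2012. New direct-product testers and 2-query PCPs. \emph{SIAM J.\ Comput.}
\item Jia, J.; Cao, X.; and Gong, N. Z. 2021. Intrinsic certified robustness of bagging against data poisoning attacks. In \emph{AAAI}.
\item Kane, D.; Livni, R.; Moran, S.; and Yehudayoff, A. 2019. On communication complexity of classification problems. In \emph{COLT}.
\item Levine, A.; and Feizi, S. 2021. Deep partition aggregation: Provable defenses against general poisoning attacks. In \emph{ICLR}.
\item McMahan, H. B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}.
\item Mohgaonkar, A.; et al. 2026. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416.
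\item Nakada, M.; et al. 2026. CARVY-FL: Client anticlustering for robust voting in provably secure federated learning. arXiv:2608.28992.
\item Nisan, N. 2002. The communication complexity of approximate set packing and covering. In \emph{ICALP}.
\item Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}.
\item Razborov, A. A. 1992. On the distributional complexity of disjointness. \emph{Theoret.\ Comput.\ Sci.}
\item Rose, E.; and Oprea, A. 2026. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934.
\item Sherali, H. D.; and Adams, W. P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J.\ Discrete Math.}
\item Steinke, G. F.; and Steinke, T. 2026. Privately estimating black-box statistics. In \emph{COLT}.
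\item Vempala, S. S.; Wang, R.; and Woodruff, D. P. 2020. The communication complexity of optimization. In \emph{SODA}.
\item Vershynin, R. 2018. \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, W.; Levine, A.; and Feizi, S. 2022. Lethal dose conjecture on data poisoning. In \emph{NeurIPS}.
\item Yin, D.; Chen, Y.; Ramchandran, K.; and Bartlett, P. 2018. Byzantine-robust distributed learning: Towards optimal statistical rates. In \emph{ICML}.
\end{list}}

\appendix
\section*{Supplemental Material}

\section{Proof of Theorem 1}

By the Karush--Kuhn--Tucker conditions, $w(R)$ is a nonnegative combination of the vectors $yx$ with $y\ip{w(R)}x=1$. By Carath\'eodory's theorem for cones, at most $d$ of these examples suffice. We call them a \emph{basis}. By the same conditions, every subset of the examples that contains the basis has the same solution.

\begin{lemma}\label{lem:base}
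A deterministic protocol of cost $O(nd^3B(dB+\log n))$ computes $w(R)$ if $R$ contains no malicious client. Whatever the clients do, the cost bound holds and the output can be named with $O(d^2B)$ bits.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the set of solutions of all separable sets of at most $d$ examples. Then $w(R)\in\mathcal W$ and $|\mathcal W|\le2^{O(d^2B)}$. The parties maintain a common set $\mathcal W'$, initially $\mathcal W$. In each step they compute the same centerpoint $z$ of $\mathcal W'$. This is a point such that every closed halfspace containing it contains at least a $1/(d+1)$ fraction of $\mathcal W'$, and it exists by the centerpoint theorem. Each client in $R$ reports an example with $y\ip zx<1$ if it has one.

If the server receives such an example, it broadcasts one, and all $w$ with $y\ip wx\le y\ip zx$ are removed from $\mathcal W'$. Otherwise it announces this and records $z$, and all $w$ with $\ip zw\ge\|z\|^2$ are removed. So $\mathcal W'$ is empty after $O(d^3B)$ steps. The server outputs the recorded point of least norm, or $0$ if that point does not exist or is not in $\mathcal W$.

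Without malicious clients, every recorded point is feasible, and $w(R)$ can only be removed in a step of the second kind. In that step $\|z\|\le\|w(R)\|$, so $z=w(R)$.
\end{proof}

From now on, $w(R)$ and conflicts refer to the clean data. Call $i\in R$ \emph{essential} in $R$ if $w(R\setminus\{i\})\ne w(R)$. Choosing one holder for each basis example shows that at most $d$ clients are essential. If $w(R)$ conflicts with $i$, then $i\notin R$ and $i$ is essential in $R\cup\{i\}$.

\para{Part (a)} By the last observation, the models of all $k$-subsets have at most $d\binom n{k+1}$ conflicts in total. A uniform subsample thus has at most $d(n-k)/(k+1)\le s/4$ conflicts in expectation. A model that does not fit $(x,y)$ has at least $s$ conflicts, so such a model occurs with probability at most $1/4$.

Fix a set $\mathbf M$ of at most $s/(40d)$ clients. Since $k\le5dn/s$, a subsample meets $\mathbf M$ with probability at most $1/8$. So with probability at least $5/8$ it avoids $\mathbf M$ and its model fits $(x,y)$. By Hoeffding's inequality, this holds for more than half of the subsamples, except with probability $e^{-N/32}$. A union bound over at most $2^n$ sets $\mathbf M$ finishes the proof.

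\para{Part (b)} Fix $v\in[n]$ and a set $\mathbf M$ with $(1+d/v)^{|\mathbf M|}\le Q$. Put $\pi=d/(d+v)$. A subsample $R$ drawn at rate $\pi$ avoids $\mathbf M$ with probability $(1-\pi)^{|\mathbf M|}\ge1/Q$. Conditioned on this event, each $i\notin\mathbf M$ satisfies
\[
\Pr(w(R)\text{ conflicts with }i)\le\frac{1-\pi}\pi\Pr(i\text{ is essential in }R).
\]
The expected number of conflicts outside $\mathbf M$ is therefore at most $d(1-\pi)/\pi=v$. By Markov's inequality, this number is at most $v$ with probability at least $1/(v+1)$.

Call $R$ \emph{good} for $(v,\mathbf M)$ if it avoids $\mathbf M$ and has at most $v$ conflicts outside $\mathbf M$. Each draw at rate $\pi$ is good with probability at least $1/(Q(n+1))$, so none is good with probability at most $\alpha e^{-2n}$. There are at most $n2^n\le e^{2n}$ pairs $(v,\mathbf M)$. With probability at least $1-\alpha$, all of them have a good subsample.

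Now let $(x,y)$ and $m$ be as in the theorem. Let $\mathbf M$ be the set of malicious clients and $v=s(x,y)-2m-1$. The model of a good subsample receives at most $v+m$ objections, and hence so does the output. The output therefore conflicts with at most $v+m$ clients outside $\mathbf M$, and with at most $v+2m<s(x,y)$ clients in total. So it fits $(x,y)$. The cost follows from Lemma~\ref{lem:base}. \qed

\section{Proof of Theorem 2}

We first give a reduction that is used for both lower bounds. We then construct the object that it needs.

\subsection{The reduction}

\begin{definition}\label{def:gadget}
A \emph{$(U,t,\sigma)$-gadget} in dimension $d_0$ consists of a threshold $\varepsilon\in(0,1)$ and the following.
\begin{itemize}
\item \emph{Candidates} $z_1,\dots,z_U\in\{-1,0,1\}^{d_0}$.
\item Affine functions $f$, called \emph{flags}, with $f(z_u)\in\{0,1\}$. We say that $u$ \emph{raises} $f$ if $f(z_u)=1$. Each $u$ raises at most $t$ flags.
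\item Affine \emph{scores} $a_u$ with $a_u(z_u)=1$ and $a_u(z_{u'})\le1/2$ for $u'\ne u$.
\item For each $A\subseteq[U]$, a finite system $I(A)$ of strict affine inequalities that $z_u$ satisfies for all $u\in A$. We take $I(\emptyset)$ to be empty.
\end{itemize}
It must be \emph{sound}: if $A\cap A'=\{u\}$, a point $\xi\in\mathbb R^{d_0}$ satisfies $I(A)$ and $I(A')$, and at most $\sigma$ flags have $f(\xi)\ge\varepsilon$, then $a_u(\xi)\ge0.9$.
\end{definition}

We use the following lower bound for \emph{unique disjointness} (Razborov 1992 for $P=2$; Alon, Matias, and Szegedy 1999 for general $P$). Suppose that $P$ players hold sets $A_1,\dots,A_P\subseteq[U]$. Either the sets are pairwise disjoint, or there is a $u^*$ with $A_i\cap A_j=\{u^*\}$ for all $i\ne j$. For fixed $P$, distinguishing the two cases with a small constant error probability takes $\Omega(U)$ bits on a shared blackboard, even with public randomness.

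\begin{lemma}\label{lem:reduction}
Fix $P\ge2$ and $\gamma>0$. Take a $(U,t,\sigma)$-gadget and an integer $h\ge1$ with $1+d_0+h(1+\binom P2)\le d$. Give each client a type in $[P]$, a set of flags, and at most one index in $[h]$. Suppose that:
\begin{enumerate}
\item[(i)] after deleting any $s-1$ clients, at least two types remain, and at most $\sigma-t$ flags have no remaining holder;
\item[(ii)] for all $u\in[U]$ and $l\in[h]$, at most $m$ clients hold the index $l$ or a flag raised by $u$.
\end{enumerate}
Then there is a family of tasks, each with $h$ testing examples of redundancy at least $s$, and a label-flipping attack by at most $m$ clients for each testing example, with the following property. Suppose that on every task a method predicts a uniformly chosen testing example correctly, under its attack, with probability at least $1/2+\gamma$. Then its cost is $\Omega(U)$, with a constant depending only on $P$ and $\gamma$.
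\end{lemma}

\begin{proof}
\emph{The tasks.} A model has coordinates $w_0$, $\xi\in\mathbb R^{d_0}$, $p_l$ for $l\in[h]$, and $q^{ij}_l$ for $l\in[h]$ and $1\le i<j\le P$. Any other coordinates are zero in all examples. We turn a strict inequality $c_0+\ip{\mathbf c}{(\xi,p,q)}>0$ into the example with features $(c_0,\mathbf c)$, after clearing denominators, and label $+1$. A model with $w_0=1$ fits the example exactly when it satisfies the inequality.

A task is given by sets $A_1,\dots,A_P$ that intersect uniquely in $u^*$, labels $\theta\in\{\pm1\}^h$, and signs $r^{ij}_{u,l}\in\{\pm1\}$. Its $l$th testing example is $(x_l,\theta_l)$, where $x_l$ is the unit vector of the coordinate $p_l$. The clean data are as follows.
\begin{enumerate}
\item Every client holds the example that expresses $w_0>0$.
\item Every client of type $i$ holds $I(A_i)$.
\item For all $i<j$ and all $l$, every client of type $i$ holds (\ref{eq:share1}) and every client of type $j$ holds (\ref{eq:share2}). Each inequality below counts as two examples.
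\begin{align}
|p_l-r^{ij}_{u,l}\,q^{ij}_l|&<4(1-a_u(\xi))+0.1\qquad\text{for all }u\in A_i,\label{eq:share1}\\
|q^{ij}_l-r^{ij}_{u,l}\,\theta_l|&<4(1-a_u(\xi))+0.1\qquad\text{for all }u\in A_j.\label{eq:share2}
\end{align}
\item Every holder of a flag $f$ holds the features of the inequality $\varepsilon-f(\xi)>0$. The label is $-1$ if $u^*$ raises $f$, and $+1$ otherwise.
\item Every holder of the index $l$ holds $(x_l,\theta_l)$. This example may be repeated to pad the dataset to a fixed size.
\end{enumerate}
The model $w_0=1$, $\xi=z_{u^*}$, $p=\theta$, $q^{ij}_l=r^{ij}_{u^*,l}\theta_l$ fits all the data. Indeed, the left sides of (\ref{eq:share1}) and (\ref{eq:share2}) vanish for $u=u^*$. For $u\ne u^*$ they are at most $2$, while the right sides are at least $2.1$.

\emph{Redundancy.} Let $w$ conflict with at most $s-1$ clients. By (i), it fits the data of clients of two types $i<j$. So $w_0>0$, and we scale $w$ to have $w_0=1$. Then $\xi$ satisfies $I(A_i)$ and $I(A_j)$. If $f(\xi)\ge\varepsilon$, then either $u^*$ raises $f$, or $w$ conflicts with all holders of $f$. By (i), there are at most $t+(\sigma-t)=\sigma$ such flags. Soundness gives $a_{u^*}(\xi)\ge0.9$. The right sides of (\ref{eq:share1}) and (\ref{eq:share2}) for $u=u^*$ are then at most $1/2$, so $|p_l-\theta_l|<1$. Thus $w$ fits every testing example, and all redundancies are at least $s$.

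\emph{The attack on $x_l$.} The holders of flags raised by $u^*$ change the labels of those examples to $+1$. The holders of the index $l$ set the label of $x_l$ to $+1$. By (ii), at most $m$ clients take part. After the attack, the data of the clients of type $i$ can be written down from $A_i$, $\theta$, $r$, and $l$, without knowing $u^*$.

\emph{Solving disjointness.} Given $A_1,\dots,A_P$, the players draw $\theta$, $r$, and $l$ uniformly with public randomness. Player $i$ writes down the attacked data of the clients of type $i$ and simulates these clients. Player 1 also simulates the server. All messages go on the blackboard. The players then check whether the prediction for $x_l$ equals $\theta_l$.

If the sets intersect uniquely, this is a run on one of our tasks under attack, so the check succeeds with probability at least $1/2+\gamma$. Suppose instead that they are pairwise disjoint. The sign $r^{ij}_{u,l}$ enters the data only if $u\in A_i$, and the product $r^{ij}_{u,l}\theta_l$ enters only if $u\in A_j$. At most one of the two enters, and $\theta_l$ enters in no other way. So the data of all clients together are independent of $\theta_l$, given $l$. The check then succeeds with probability at most $1/2$, even if the method is told $l$.

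Hence $O(1/\gamma^2)$ independent repetitions solve unique disjointness, and the cost $W$ satisfies $W+1=\Omega(U)$. Finally $W\ge1$, because a prediction made without communication is independent of $\theta$.
\end{proof}

\subsection{A gadget with many candidates}

\begin{lemma}\label{lem:tags}
There is an absolute integer constant $C_0$ with the following property. Let $0\le t\le\sigma\le D$ be integers with $\sigma\ge1$, and let $L=\lceil\sigma\ln(eD/\sigma)\rceil$. There is a $(U,t,\sigma)$-gadget with $U=\lfloor(D/\sigma)^t\rfloor$ and $D$ flags in dimension $d_0=D+C_0L$. Its coefficients have numerators and a common denominator bounded by $\poly(d_0)$.
\end{lemma}

\begin{proof}
\emph{Random sets.} For each $u\in[U]$, let $T_u$ be the set of values of $t$ independent uniform draws from $[D]$. For a $\sigma$-subset $S$ of $[D]$, let $\mathcal U_S=\{u:T_u\subseteq S\}$. The size of $\mathcal U_S$ is binomial with mean at most $1$, so $\E e^{|\mathcal U_S|}\le e^{e-1}$ and
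\[
\Pr(|\mathcal U_S|\ge L+3)\le e^{e-4-L}<e^{-L}.
\]
There are at most $e^L$ sets $S$. We can therefore fix the $T_u$ so that $|\mathcal U_S|\le L+2$ for all $S$.

\emph{Random tags.} Let $\tau=C_0L$, and draw independent uniform vectors $\phi_u\in\{\pm1\}^\tau$. We use the following fact (Vershynin 2018, Theorem 4.6.1). For an absolute constant $C_1$, the least singular value of a $\tau\times j$ matrix of independent signs is at least $\sqrt\tau-C_1(\sqrt j+\zeta)$, except with probability $2e^{-\zeta^2}$.

Take $\zeta=\sqrt{L+2}$ and $C_0\ge\max\{48C_1^2,40\}$. Except with probability $2e^{-2}$, the matrix with columns $(\phi_u)_{u\in\mathcal U_S}$ has least singular value at least $\sqrt\tau/2$ for every $S$ with $\mathcal U_S\neq\emptyset$. As $|\mathcal U_S|\le\tau$, this gives, for all real $c_u$,
\begin{equation}\label{eq:tags}
\sum_{u\in\mathcal U_S}|c_u|\le2\sqrt\tau\,\Bigl\|\sum_{u\in\mathcal U_S}c_u\phi_u\Bigr\|_\infty.
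\end{equation}
Also $U\le e^L$. By Hoeffding's inequality, $\ip{\phi_u}{\phi_{u'}}\le\tau/2$ for all $u\ne u'$, except with probability $e^{2L-\tau/8}\le e^{-3}$. Fix tags with both properties.

\emph{The gadget.} Let $z_u=(\mathbf 1_{T_u},\phi_u)$. The flags are the first $D$ coordinates. The score $a_u$ is the inner product of the last $\tau$ coordinates with $\phi_u/\tau$. Put $\varepsilon=1/(400d_0^2)$ and $\Gamma=1600d_0^3$. The system $I(A)$ is
\[
\ip{\mathbf c}\xi<1+\max_{u\in A}\ip{\mathbf c}{z_u}\qquad\text{for all integer vectors }\mathbf c\in[-\Gamma,\Gamma]^{d_0}.
\]
Only soundness remains to be checked.

\emph{Solutions of $I(A)$ are near the hull.} Let $\xi$ satisfy $I(A)$ and have Euclidean distance $\omega>0$ from the convex hull of $\{z_u:u\in A\}$. Take the vector of length $\Gamma$ that points from the nearest point of the hull towards $\xi$, and round it to an integer vector $\mathbf c$. The rounding error has length at most $\sqrt{d_0}/2$, and $\|\xi-z_u\|\le\omega+2\sqrt{d_0}$ for $u\in A$. For the $u\in A$ that maximizes $\ip{\mathbf c}{z_u}$,
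\[
1>\ip{\mathbf c}{\xi-z_u}\ge\Gamma\omega-\tfrac12\sqrt{d_0}\,(\omega+2\sqrt{d_0})\ge\tfrac12\Gamma\omega-d_0.
\]
So $\omega\le4d_0/\Gamma=\varepsilon$.

\emph{Soundness.} Let $A\cap A'=\{u^*\}$ and let $\xi$ be as in Definition~\ref{def:gadget}. There are probability vectors $\lambda$ on $A$ and $\lambda'$ on $A'$ such that $\sum_u\lambda_uz_u$ and $\sum_u\lambda'_uz_u$ are within $\varepsilon$ of $\xi$. Choose a $\sigma$-set $S$ that contains all $j\in[D]$ with $\xi_j\ge\varepsilon$. For $j\in[D]\setminus S$ we have $\sum_{u:j\in T_u}\lambda_u\le2\varepsilon$. So $\lambda$ has mass at most $2\varepsilon D$ outside $\mathcal U_S$, and the same holds for $\lambda'$. Comparing the last $\tau$ coordinates gives
\[
\Bigl\|\sum_{u\in\mathcal U_S}(\lambda_u-\lambda'_u)\phi_u\Bigr\|_\infty\le2\varepsilon+4\varepsilon D\le6\varepsilon D.
\]
By (\ref{eq:tags}), $\|\lambda-\lambda'\|_1\le12\varepsilon D\sqrt\tau+4\varepsilon D\le16\varepsilon d_0^2=0.04$. Since $\lambda'$ vanishes on $A\setminus\{u^*\}$, we get $\lambda_{u^*}\ge0.96$. Hence $a_{u^*}(\xi)\ge0.96-0.04-\varepsilon\ge0.9$.
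\end{proof}

\subsection{Choosing the parameters}

Choose an absolute constant $\rho\in(0,1/8]$ such that, for large $d$, we have $C_0\lceil\sigma\ln(ed/\sigma)\rceil\le d/4$ whenever $1\le\sigma\le2\rho d$. Put
\[
g=\Bigl\lceil\frac s{\rho d}\Bigr\rceil,\qquad t=\Bigl\lfloor\frac mg\Bigr\rfloor,\qquad\sigma=\Bigl\lfloor\frac sg\Bigr\rfloor+t,\qquad D=d-3-C_0\Bigl\lceil\sigma\ln\frac{ed}\sigma\Bigr\rceil.
\]
For large $d$ we have $1\le\sigma\le2\rho d$, $D\ge d/2$, and $D/\sigma\ge2$. The gadget of Lemma~\ref{lem:tags} has dimension at most $d-3$.

We apply Lemma~\ref{lem:reduction} with $P=2$, $h=1$, and $\gamma=1/6$. Split the clients evenly into two types, and give no client an index. Give each flag to its own group of $g$ clients. There are enough clients: if $g=1$ then $Dg\le d$, and otherwise $g\le2s/(\rho d)$ and $Dg\le2s/\rho$.

Deleting $s-1$ clients leaves both types and empties at most $\lfloor s/g\rfloor=\sigma-t$ groups, which gives (i). Condition (ii) holds because $tg\le m$. All features are integers bounded by a fixed polynomial in $d$. Hence $W^*(s,m)=\Omega(U)$, where $U=\lfloor(D/\sigma)^t\rfloor$.

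\para{Case 1} $s\le\rho d$. Here $g=1$, $t=m$, and $\sigma=s+m$. Since $d/s\ge8$, we have $D/\sigma\ge d/(4s)\ge(1+d/s)^{1/4}$. So $U\ge\frac12(1+d/s)^{m/4}$. If $m=o(s)$ and $s=o(d)$, then $D=(1-o(1))d$ and $\sigma=(1+o(1))s$, which gives the second bound of the theorem.

\para{Case 2} $s>\rho d$. Here $t\ge\rho md/(2s)-1$. Using $\ln(1+d/s)\le d/s$, we get $U\ge2^t\ge\frac12(1+d/s)^{\rho m/3}$. \qed

\section{Proof of Theorem 3}

In this section, entropies $H$ and logarithms $\log$ are in base 2, and $\dist$ is Hamming distance.

\subsection{A gadget with few inequalities}

\begin{lemma}\label{lem:code}
Fix an integer $\Lambda\ge4$ and a rational $\Delta\in(0,1/2)$. Put $\delta=\Delta/20$ and $\beta=\delta^2/4$. For every large integer $\kappa$, with $\ell=\Lambda\kappa$, there is a $(U,t,\sigma)$-gadget with
\[
2^{(1-H(\Delta))\ell}\le U\le2^\ell,\qquad t=\binom\ell{2\kappa},\qquad\sigma=\lfloor2^{\beta\kappa}\rfloor\,t.
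\]
Its dimension $d_0$ and its number of flags $D$ are at most $(e\Lambda)^{2\kappa}$. Each $I(A)$ has at most $2^\ell+D$ inequalities. The coefficients have numerators and a common denominator bounded by $2^{O(\kappa)}$.
\end{lemma}

\begin{proof}
\emph{The gadget.} By the Gilbert--Varshamov bound, there are $U\ge2^{(1-H(\Delta))\ell}$ words in $\{\pm1\}^\ell$ with pairwise distance at least $\Delta\ell$. We index the candidates by these words. A point $\xi$ has a coordinate $\xi_T$ for each $T\subseteq[\ell]$ with $1\le|T|\le2\kappa$, and we write $\xi_\emptyset=1$. Let $(z_u)_T=\prod_{i\in T}u_i$. For $|S|\le2\kappa$ and $v\in\{\pm1\}^S$, define
\[
f_{S,v}(\xi)=2^{-|S|}\sum_{T\subseteq S}\xi_T\prod_{i\in T}v_i.
\]
Then $f_{S,v}(z_u)$ is $1$ if $u_S=v$ and $0$ otherwise. For every $\xi$, we have $\sum_vf_{S,v}(\xi)=1$, and summing over the value of $v_i$ gives the corresponding function for $S\setminus\{i\}$.

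The flags are the $f_{S,v}$ with $|S|=2\kappa$. There are $D=4^\kappa t$ of them, and each candidate raises $t$. The bounds on $d_0$ and $D$ follow from $\sum_{i\le2\kappa}\binom\ell i\le(e\Lambda/2)^{2\kappa}$. The scores are
\[
a_u(\xi)=1-\frac1{2\Delta\ell}\sum_{i=1}^\ell f_{\{i\},-u_i}(\xi).
\]
Thus $a_u(z_{u'})=1-\dist(u,u')/(2\Delta\ell)$, as Definition~\ref{def:gadget} requires.

Put $\varepsilon=8^{-\kappa}$ and $\eta=2^{-\lfloor\delta^2\kappa/2\rfloor}$. Call $g\in\{\pm1\}^\ell$ \emph{far from $A$} if $\dist(g,u)\ge\delta\ell$ for all $u\in A$. Let $R'$ be a uniform $\kappa$-subset of $[\ell]$. The system $I(A)$ consists of
\begin{align}
f_{S,v}(\xi)&>-\varepsilon&&\text{for every flag},\label{eq:pos}\\
\E_{R'}\sum_{v:\ \dist(v,g_{R'})\le\delta\kappa/2}f_{R',v}(\xi)&<\eta&&\text{for every $g$ far from $A$}.\label{eq:far}
\end{align}
At $\xi=z_u$ with $u\in A$, the left side of (\ref{eq:far}) is $\Pr(\dist(u_{R'},g_{R'})\le\delta\kappa/2)$. By Hoeffding's inequality for sampling without replacement, this is at most $e^{-\delta^2\kappa/2}<\eta$. So $z_u$ satisfies $I(A)$.

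It remains to prove soundness. Let $A\cap A'=\{u\}$ and let $\xi$ be as in Definition~\ref{def:gadget}.

\emph{Step 1: local distributions.} Put $\nu=2^{-\kappa}=4^\kappa\varepsilon$ and
\[
\mu_S(v)=\frac{f_{S,v}(\xi)+\nu2^{-|S|}}{1+\nu}\qquad(|S|\le2\kappa).
\]
These functions sum to one and are consistent under taking marginals. By (\ref{eq:pos}) they are positive for $|S|=2\kappa$, and hence for smaller $S$. We write $Y_S$ for a sample from $\mu_S$. Every expression below involves at most $2\kappa$ positions of $Y$, so no joint distribution on all $\ell$ positions is needed.

For $|S|=2\kappa$, let $\mathcal L_S=\{v:f_{S,v}(\xi)\ge\varepsilon\}$. Each $v\notin\mathcal L_S$ has $\mu_S(v)\le2\varepsilon$. Together with the bound $\sigma$ on the number of large flags, this gives
\begin{equation}\label{eq:lists}
\Pr(Y_S\notin\mathcal L_S)\le2\nu\ \text{ for every }S,\qquad\E_S|\mathcal L_S|\le2^{\beta\kappa}\ \text{ for uniform }S.
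\end{equation}
For $|R|=\kappa$, choose a $2\kappa$-set $S\supseteq R$ with the smallest $|\mathcal L_S|$, and let $\mathcal L_R$ be the projection of $\mathcal L_S$ to $R$. A uniform superset of a uniform $R$ is uniform, so (\ref{eq:lists}) also holds for $\kappa$-sets.

\emph{Step 2: a few positions predict the others.} For $|S|=2\kappa$, conditioning on whether $Y_S\in\mathcal L_S$ gives $H(Y_S)\le1+\log|\mathcal L_S|+4\nu\kappa$. By Jensen's inequality, $\E_SH(Y_S)\le\beta\kappa+2$ for large $\kappa$.

For $0\le j<2\kappa$, let $H_j$ be the average of $H(Y_i\mid Y_R)$ over $j$-sets $R$ and positions $i\notin R$. The chain rule gives $\sum_jH_j=\E_SH(Y_S)$. Conditioning reduces entropy, so $H_j$ is nonincreasing in $j$. Therefore $H_\kappa\le(\beta\kappa+2)/(\kappa+1)\le2\beta$ for large $\kappa$.

For $|R|=\kappa$ and $v\in\{\pm1\}^R$, define a string $g(R,v)\in\{\pm1\}^\ell$ whose $i$th entry is a most likely value of $Y_i$ given $Y_R=v$. Draw independent uniform $\kappa$-sets $R$ and $R'$, draw $Y$ from $\mu_{R\cup R'}$, and let $G=g(R,Y_R)$. By consistency, $G$ is independent of $R'$. Let $i$ be a uniform element of $R'$. It is uniform in $[\ell]$ and independent of $R$. If $i\in R$, then $G_i=Y_i$. For $i\notin R$ we use $\min\{p,1-p\}\le H(p)/2$. This gives
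\begin{equation}\label{eq:predict}
\Pr(Y_i\ne G_i)\le H_\kappa/2\le\beta.
\end{equation}
By Markov's inequality, $\dist(Y_{R'},G_{R'})>\delta\kappa/2$ with probability at most $2\beta/\delta=\delta/2$.

\emph{Step 3: the predicted string is close to $u$.} Call a string \emph{bad} if it is far from $A$ or far from $A'$. For a fixed bad string $g$, inequality (\ref{eq:far}) gives
\[
\Pr(\dist(Y_{R'},g_{R'})\le\delta\kappa/2)\le\eta+\nu.
\]
This remains true after conditioning on $R$, because the law of $(R',Y_{R'})$ does not depend on $R$.

If $G$ is bad, then one of three events occurs: $Y_R\notin\mathcal L_R$; or $\dist(Y_{R'},G_{R'})>\delta\kappa/2$; or, for some $v\in\mathcal L_R$, the string $g(R,v)$ is bad and within $\delta\kappa/2$ of $Y$ on $R'$. A union bound gives
\[
\Pr(G\text{ is bad})\le2\nu+\delta/2+2^{\beta\kappa}(\eta+\nu).
\]
Since $2^{\beta\kappa}\eta\le2^{1-\delta^2\kappa/4}$, this is at most $\delta$ for large $\kappa$.

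A string that is not bad is within $\delta\ell$ of a word of $A$ and of a word of $A'$. As $2\delta<\Delta$, these two words coincide, and so they equal $u$. Since $i$ is independent of $G$, we get $\Pr(G_i\ne u_i)\le2\delta$. With (\ref{eq:predict}), this gives $\Pr(Y_i\ne u_i)\le3\delta$. Hence
\[
\frac1\ell\sum_{i=1}^\ell f_{\{i\},-u_i}(\xi)\le(1+\nu)\,3\delta\le4\delta=\Delta/5,
\]
and $a_u(\xi)\ge0.9$.
\end{proof}

\subsection{Choosing the parameters}

Constants in this subsection may depend on $\gamma$, and $d$ is large. Choose $\Delta$ with $H(\Delta)\le\gamma/2$. Choose $\Lambda$ with
\[
K_0:=\frac\Lambda{4\log(e\Lambda)}\ge\frac8\gamma,\qquad\text{and put}\qquad\kappa=\Bigl\lfloor\frac{\log d}{4\log(e\Lambda)}\Bigr\rfloor.
\]
The gadget of Lemma~\ref{lem:code} then has $d_0,D\le\sqrt d$, $2^\ell=\Theta(d^{K_0})$, and $U=\Omega(d^{(1-\gamma/2)K_0})$. Let $P=\lceil2/\gamma\rceil$ and $h=\lfloor2^{\beta\kappa}\rfloor$. Then $\sigma=ht$ and $h=\Theta(d^{c_0})$, where $c_0=\beta/(4\log(e\Lambda))<1/2$. So the dimension condition of Lemma~\ref{lem:reduction} holds.

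\para{Assigning the clients} Distribute the $P$ types as evenly as possible among the $n=d$ clients. Do the same with the $h$ indices. Give each flag to each client independently with probability $\ln(2/\gamma)/(\sigma-t)$.

Fix a set of $\sigma-t$ flags. A client holds none of them with probability at most $\gamma/2$. By Hoeffding's inequality, the probability that at least $\gamma n$ clients hold none is at most $e^{-\gamma^2n/2}$. There are at most $2^{\sqrt d}$ such sets. So with probability $1-o(1)$, any $\lceil\gamma n\rceil$ clients together miss fewer than $\sigma-t$ flags. Each type has fewer than $\gamma n$ clients. Thus condition (i) holds with $s=n-\lceil\gamma n\rceil+1>(1-\gamma)n$.

Fix a candidate $u$. The number of clients that hold a flag raised by $u$ is binomial, with mean at most $\bar\mu=n\ln(2/\gamma)/(h-1)$. By the Chernoff bound, it exceeds $2\bar\mu$ with probability at most $e^{-\bar\mu/3}$. Here $\bar\mu\ge\sqrt d$ and $U\le d^{K_0}$, so with probability $1-o(1)$ this happens for no $u$. Each index has at most $\lceil n/h\rceil$ holders. Thus condition (ii) holds with $m=\lfloor n^{1-c}\rfloor$, where $c=c_0/2$. We fix an assignment that satisfies both conditions and take the tasks of Lemma~\ref{lem:reduction}.

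\para{Size of the data} Apart from its copies of a testing example, a client holds at most $b_0=1+2^\ell+2D+2PhU$ examples. We pad each dataset with these copies to size $b=\lceil2b_0/\gamma\rceil$. Each testing example then has mass at least $(1-\gamma/2)\lfloor n/h\rfloor/n$ in the pooled training data. The total variation distance from the testing distribution is therefore at most $\gamma/2+h/n\le\gamma$. The features are integers bounded by $2^{O(\kappa)}$, so $B=O(\log d)$. Finally $2^\ell\le b\le d^{K_0+1}$. We can take $K=K_0+1$, and
\[
\Omega(d^{K_0})\le Z\le d^{K_0+4}.
\]

\para{The three claims} For (a), all redundancies are positive, so $w(\mathbf C)$ fits every testing example. By Lemma~\ref{lem:base}, it costs $O(d^5\log^2d)$ bits. This is at most $Z^\gamma$ because $\gamma K_0\ge8$.

Claim (b) follows from (\ref{eq:pool}) and $s>(1-\gamma)n$.

For (c), suppose that a method has expected $\mathrm{CA}@m$ above $1/2+\gamma$ on every task. Then it is correct with at least this probability under the particular attacks of Lemma~\ref{lem:reduction}. Its cost is therefore $\Omega(U)=\Omega(d^{(1-\gamma/2)K_0})$. Since $\gamma K_0\ge8$, we have $(1-\gamma/2)K_0>(1-\gamma)(K_0+4)$. So the cost exceeds $Z^{1-\gamma}$ for large $d$. \qed

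\end{document}
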